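# A Short Proof of the Decomposition Theorems for Square-free 2-matchings in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A square-free 2-matching in a simple bipartite graph is an edge set of maximum degree at most two with no cycle of length four. Takazawa described all maximum square-free 2-matchings of such a graph by a canonical partition of the vertex set, in the manner of the Dulmage-Mendelsohn and Edmonds-Gallai decompositions. His proof analyzes the final state of Hartvigsen's algorithm, which searches for alternating paths while shrinking squares.

We give a short, self-contained proof. It starts from one maximum solution and considers all solutions obtained from it by repeatedly exchanging one edge for another. Two local lemmas about this family yield a canonical minimizer of the min-max formula, and the decomposition follows by counting degrees. The min-max formulas of Király-Hartvigsen and of Frank for square-free 2-matchings are proved along the way.

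## 1 Introduction

A *2-matching* in a simple graph is a set of edges meeting every vertex at most twice. It is *$C_k$-free* if all of its cycles are longer than $k$. As $k$ grows, the problem of finding a largest $C_k$-free 2-matching approaches the Hamilton cycle problem, and it is NP-hard already for $k=5$ (Papadimitriou; see [1]). This paper concerns the case of $k=4$ and bipartite graphs, where one speaks of *square-free 2-matchings*.

Much of classical matching theory carries over to this case. Hartvigsen [3] and Király [4] obtained a min-max formula of Tutte-Berge type, and Frank [2] obtained a second formula as a special case of a theorem on $K_{t,t}$-free $t$-matchings. The algorithms of Hartvigsen [3] and Pap [8] find a maximum solution by shrinking squares. A later algorithm of Paluch and Wasylkiewicz [7] uses half-edges instead.

Takazawa [10] then determined the structure of all maximum solutions. He found two extreme minimizers in the Király-Hartvigsen formula, and showed that they define a partition $\{D,A,C\}$ of the vertices with properties like those in the Edmonds-Gallai decomposition. His proof relies on the correctness of Hartvigsen's algorithm. It examines reachability in the last shrunk graph, with separate cases for shrunk and unshrunk vertices. In [11] he extended the algorithm and the decomposition to a wider class of forbidden subgraphs.

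The aim of this paper is to prove the decomposition theorems of [10] directly from the definitions. We prove the main theorem [10, Theorem 12] in full, together with its companions [10, Theorems 10 and 11]. The proof uses no algorithm and no alternating paths, and it assumes no min-max theorem. Shrinking appears only because the statement of the main theorem mentions it. The key step is Lemma 4: if a square obstructs every way of giving a vertex two neighbors that can be made deficient, then all solutions in the family under consideration contain three edges of that square.

Several ingredients come from earlier work. The one-edge exchange in the first assertion of Lemma 3 occurs in the proof of [10, Theorem 12(ii)]. Pap's algorithm [8] also moves between solutions of equal size by such exchanges. Noguchi and Terao [6, Lemma 6] use them to analyze local search in general graphs, including the exchange that reverses an initial segment of a path, which is a rotation in the sense of Pósa [9]. Working with the vertices missed by maximum solutions, instead of with a search forest, is familiar from the treatment of the Edmonds-Gallai theorem in [5]. To our knowledge, Lemma 4 and the resulting derivation of the min-max and decomposition theorems are new.

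Section 2 fixes notation and recalls the case of ordinary matchings. Section 3 contains the exchange argument and the min-max theorem. Section 4 deduces the decomposition theorems.

## 2 Notation and the case of matchings

Throughout, $G=(V^+,V^-;E)$ is a finite simple bipartite graph and $V=V^+\cup V^-$. We follow the notation of [10]. For $X\subseteq V$, put $X^+=X\cap V^+$, $X^-=X\cap V^-$ and $\bar X=V\setminus X$. Let $\Gamma(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and write $\Gamma(v)$ for $\Gamma(\{v\})$.

For $F\subseteq E$ and disjoint $X,Y\subseteq V$, the edges of $F$ inside $X$ form $F[X]$, and those between $X$ and $Y$ form $F[X,Y]$. We put $G[X]=(X,E[X])$ and $G[X,Y]=(X\cup Y,E[X,Y])$. The number of edges of $F$ at $v$ is $\deg_F(v)$. For a vector $b$ indexed by vertices, $b(X)=\sum_{v\in X}b_v$, and a *$b$-factor* is an edge set of degree exactly $b_v$ at every vertex $v$. Paths and cycles are written as sequences of vertices.

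A *square* is a cycle of length four. Let $\nu$ be the maximum size of a square-free 2-matching in $G$, and call a square-free 2-matching of that size an *optimal solution*. An edge is *admissible* if some optimal solution contains it. A vertex $v$ is *deficient* in a 2-matching $M$ if $\deg_M(v)\le 1$.

The model for our argument is the following fact about ordinary matchings, which we do not use (see [5]). Let $R$ be the set of vertices of $V^+$ missed by some maximum matching. Then every maximum matching matches all of $\Gamma(R)$ into $R$, so $(V^+\setminus R)\cup\Gamma(R)$ is a minimum vertex cover. It is one of the two extreme covers in the Dulmage-Mendelsohn decomposition. For square-free 2-matchings, one might likewise expect a vertex with at least two neighbors in the corresponding set $R$ to be joined to $R$ by two edges of the solution. This can fail, and Lemma 4 describes how.

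## 3 Min-max theorem via switches

### 3.1 The two formulas and a criterion for equality

Call a graph *small* if it is a single vertex, a single edge or a square. For $Z\subseteq V$, let $q(Z)$ be the number of small components of $G[Z]$, and let $c(Z)$ be the number of components that are squares. Define
$$
f(Z)=2|\bar Z|+|Z|-q(Z),\qquad g(Z)=2|\bar Z|+|E[Z]|-c(Z).
$$
If all components of $G[Z]$ are small, then $f(Z)=g(Z)$, because each component $Q$ contributes $|V(Q)|-1$ to both.

**Theorem 1** ([3, 4] for $f$; [2, 8] for $g$)**.** *In a simple bipartite graph, $\nu=\min_{Z\subseteq V}f(Z)=\min_{Z\subseteq V}g(Z)$.*

This theorem will follow from Lemma 2 and Proposition 5. The first of these is the standard counting bound.

**Lemma 2.** *Let $M$ be a square-free 2-matching and let $Z\subseteq V$. Then $|M|\le f(Z)$ and $|M|\le g(Z)$. Moreover, $|M|=f(Z)$ if and only if the following conditions hold.*

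- **(O1)** *Every vertex of $\bar Z$ is joined to $Z$ by two edges of $M$.*
- **(O2)** *Every component $Q$ of $G[Z]$ contains exactly $|V(Q)|-1$ edges of $M$ if it is small, and exactly $|V(Q)|$ otherwise.*

*Proof.* We have
$$
|M\setminus M[Z]|=\sum_{v\in\bar Z}\deg_M(v)-|M[\bar Z]|\le 2|\bar Z|,
$$
with equality exactly under (O1). A component $Q$ of $G[Z]$ contains at most $|V(Q)|$ edges of $M$, and at most $|V(Q)|-1$ if it is small. Hence $|M[Z]|\le |Z|-q(Z)$, with equality exactly under (O2). Finally, $M$ omits an edge of every square, so $|M[Z]|\le|E[Z]|-c(Z)$. □

### 3.2 Switches

Let $M$ be an optimal solution, and let $v\in V^-$, $uv\in E\setminus M$ and $xv\in M$. If $M+uv-xv$ is a square-free 2-matching, we call the passage to it a *switch at $v$*. The result is again optimal, and the reverse step is also a switch. The vertex $u$ is deficient before the switch, and $x$ is deficient after it.

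Fix one optimal solution, and let $\mathcal M$ be the family of all solutions reachable from it by zero or more switches at vertices of $V^-$. Any two members of $\mathcal M$ are linked by a sequence of switches. Put
$$
R=\{u\in V^+\mid u\text{ is deficient in some member of }\mathcal M\}.
$$
For $v\in V^-$ and $M\in\mathcal M$, let $m(v)$ be the number of edges of $M$ between $v$ and $R$. Both edges involved in a switch at $v$ join $v$ to $R$. Therefore **$m(v)$ is the same for all $M\in\mathcal M$**.

**Lemma 3.** *Let $u\in V^+$ be deficient in $M\in\mathcal M$, and let $uv\in E\setminus M$. Then some switch at $v$ inserts $uv$ into $M$. If $m(v)\le1$, then $M$ contains a path $uwxv$ with $x\in R$.*

*Proof.* A square in $M+uv$ consists of $uv$ and a path $uwxv$ in $M$. There is at most one such path, since $M$ is a 2-matching and $\deg_M(u)\le1$. If there is one, then replacing $xv$ by $uv$ is a switch, and so $x\in R$.

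Otherwise $M+uv$ contains no square. Since $M$ is optimal, $M+uv$ is not a 2-matching, so $M$ has two edges at $v$. Replacing either of them by $uv$ is a switch. Thus both end in $R$, and $m(v)=2$. □

Every vertex of $R$ is deficient in some member of $\mathcal M$, so Lemma 3 shows that
$$
\text{every edge of }G\text{ incident to }R\text{ belongs to some member of }\mathcal M. \tag{1}
$$

**Lemma 4.** *Suppose that $v\in V^-$ has at least two neighbors in $R$, but $m(v)\le1$. Then there is a square $uwxv$ such that $\Gamma(v)\cap R=\Gamma(w)\cap R=\{u,x\}$ and every member of $\mathcal M$ contains one of the paths $uwxv$ and $xwuv$.*

*Proof.* Take two edges between $v$ and $R$. Each lies in a member of $\mathcal M$ by (1), and no member contains both. Hence some member admits a switch at $v$, inserting an edge $uv$, say. By Lemma 3 this member contains a path $uwxv$, where $u,x\in R$.

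Call a member *good* if it contains one of the paths $uwxv$ and $xwuv$. We show that every switch takes a good member $M$ to a good member. By the symmetry between $u$ and $x$, assume that $M$ contains $uwxv$. We use the following observation.

$(*)$ *If $N\in\mathcal M$ contains $wx$ and $xv$, and $y\in\Gamma(v)\setminus\{x\}$ is deficient in $N$, then $yw\in N$.*

Indeed, $xv$ is the only edge of $N$ between $v$ and $R$. So $yv\notin N$, and the path from $y$ to $v$ given by Lemma 3 can only be $ywxv$.

A switch at a vertex other than $v$ and $w$ keeps the path $uwxv$. A switch at $v$ removes $xv$ and inserts an edge $yv$ with $y$ deficient in $M$. By $(*)$ we have $yw\in M$, so $y=u$, and the result contains $xwuv$.

Finally, no switch at $w$ is possible. Such a switch would insert an edge $yw$, where $y\in R\setminus\{u,x\}$ is deficient in $M$. Whichever edge it removes, consider the 2-matching $N=M+yw-uw$. A square in $N$ would use $yw$, and so would consist of the path $ywxv$ and the edge $yv$. But $yv\notin M$, because $m(v)\le1$. Thus $N$ is square-free, and $N\in\mathcal M$. Now $u$ is deficient in $N$ and $uw\notin N$, contrary to $(*)$.

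It follows that all members are good. As $m(v)\le1$ and $m(w)\le2$, no member has an edge between $\{v,w\}$ and $R\setminus\{u,x\}$. By (1), neither does $G$. □

A minimizer can now be written down.

**Proposition 5.** *There is a set $Z\subseteq V$ such that $Z^+=R$, all components of $G[Z]$ are small, and $f(Z)=g(Z)=\nu$.*

*Proof.* Let $W=\{v\in V^-\mid m(v)\le1\}$. Assign to each $v\in W$ a small graph $Q_v$:

- the vertex $v$, if $v$ has no neighbor in $R$;
- the edge from $v$ to $R$, if $v$ has exactly one neighbor in $R$;
- the square of Lemma 4, otherwise.

By (1) and Lemma 4, every member of $\mathcal M$ meets $Q_v$ in a spanning path of $Q_v$ that ends at $v$. Also, $Q_v$ contains all edges of $G$ between $V(Q_v)^-$ and $R$. Hence, if we put
$$
Z=R\cup\bigcup_{v\in W}V(Q_v),
$$
then $Z^+=R$ and every edge of $G[Z]$ lies in some $Q_v$.

We claim that the graphs $Q_v$ are pairwise disjoint. If two of them meet, they share a vertex $u\in R$, since each contains the neighbors in $R$ of its vertices in $V^-$. Choose $M\in\mathcal M$ in which $u$ is deficient. Whenever $u\in V(Q_v)$, the spanning path of $Q_v$ in $M$ runs from $u$ to $v$. So we find $v$ by following $M$ from $u$: for one step if the first vertex reached has only one neighbor in $R$, and for three steps otherwise. Thus $u$ determines $v$, which proves the claim.

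The components of $G[Z]$ are therefore the graphs $Q_v$ and isolated vertices of $R$. They are small, and every $M\in\mathcal M$ satisfies (O2).

It remains to check (O1). A vertex $v\in V^-\setminus Z$ has $m(v)=2$. A vertex of $V^+\setminus R$ has two edges in $M$, and their other ends lie in $W\subseteq Z$, since each of those ends has an edge of $M$ not going to $R$. Lemma 2 now gives $\nu=|M|=f(Z)=g(Z)$. □

This proves Theorem 1. In particular, (O1) and (O2) hold for *every* optimal solution, in $\mathcal M$ or not, and *every* minimizer of $f$.

## 4 The decomposition theorems

Let $Z_1$ be the set given by Proposition 5, and let $Z_2$ be the set it gives when $V^+$ and $V^-$ are interchanged. As in [10], put
$$
D=Z_1^+\cup Z_2^-,\qquad A=(V^-\setminus Z_1)\cup(V^+\setminus Z_2),\qquad C=V\setminus(D\cup A).
$$
Theorem 8 will show that these sets depend on none of the choices made.

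**Theorem 6** ([10, Theorem 10])**.** *A vertex belongs to $D$ if and only if it is deficient in some optimal solution.*

*Proof.* The vertices of $Z_1^+$ and $Z_2^-$ have this property by construction. Conversely, by (O1), a vertex with this property lies in every minimizer of $f$. It therefore lies in $Z_1\cap Z_2\subseteq D$. □

The proof shows that every minimizer of $f$ contains $D$. Hence $D$, $A$ and $C$ partition $V$, and
$$
Z_1=D\cup C^-,\qquad Z_2=D\cup C^+. \tag{2}
$$

**Proposition 7.** *The following statements hold, as do their counterparts for $Z_2$ with the signs reversed.*

- (a) *Each component of $G[Z_1]$ lies within $D$ or within $D^+\cup C^-$.*
- (b) *Every optimal solution joins each $v\in A^-$ to two vertices of $D^+$ in different components of $G[Z_1]$.*

*Proof.* (a) The components are small, so a counterexample would be a square $uwxv$ with $u,x\in D^+$, $v\in D^-$ and $w\in C^-$. The path $uvx$ then lies in $G[Z_2]$, whose components are also small. So $u$ and $x$ have a common neighbor $w'\ne v$ in $Z_2^-=D^-$. Now $u$ has three neighbors $v,w,w'$ in $G[Z_1]$, which is impossible.

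(b) By (O1), the solution joins $v$ to two vertices of $Z_1^+=D^+$. If they were in one component, it would be a square, containing three edges of the solution by (O2). The two vertices would then have total degree at least five in the solution. □

**Theorem 8** (cf. [10, Theorem 11])**.** *Every minimizer $Y$ of $f$ satisfies $D\subseteq Y\subseteq D\cup C$, that is,*
$$
Z_1^+\subseteq Y^+\subseteq Z_2^+\quad\text{and}\quad Z_2^-\subseteq Y^-\subseteq Z_1^-.
$$
*Moreover, $Y^+\subseteq D$ implies $Y=Z_1$, and $Y^-\subseteq D$ implies $Y=Z_2$.*

*Proof.* We have seen that $D\subseteq Y$. By (O2), no vertex in a non-small component of $G[Y]$ is deficient in any optimal solution. Hence every component of $G[Y]$ that meets $D$ is small. Fix an optimal solution $M$.

Suppose that $v\in A^-\cap Y$, and let $u,x\in D^+$ be its neighbors in $M$. The component of $G[Y]$ containing $uvx$ is small, so it is a square $uwxv$. Proposition 7(b) gives $w\notin Z_1$, and then shows that $M$ also joins $w$ to two vertices of $D^+\subseteq Y$. These can only be $u$ and $x$, so $M$ contains a square, a contradiction. Thus $A^-\cap Y=\emptyset$, and by symmetry $A^+\cap Y=\emptyset$.

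Now let $Y^+\subseteq D$, so that $Y^+=Z_1^+$ and $Y\subseteq Z_1$. Suppose that $w\in Z_1\setminus Y$. By (O1), $M$ joins $w$ to two vertices $u,x\in Y^+$, so the component of $w$ in $G[Z_1]$ is a square $uwxv$. As $M$ is square-free, it has at most one edge from $v$ to $Y^+$, and (O1) gives $v\in Y$. Then the path $uvx$ is a non-small component of $G[Y]$ meeting $D$, a contradiction. The case $Y^-\subseteq D$ is symmetric. □

**Remark.** In [10], $Z_1$ is introduced as the set returned by Hartvigsen's algorithm. That set minimizes $f$ [3]. Its vertices in $V^+$ are those reached by the last search, and each of them can be made deficient by exchanging edges along its search path and expanding the shrunk squares. By the last assertion of Theorem 8, it is our $Z_1$. The same applies to $Z_2$, and hence to $D$, $A$ and $C$. This remark only matches the two definitions, and no proof here depends on it.

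We come to the main theorem. To *shrink* a square $S$ is to delete its four edges, identify its two vertices in $V^+$ to a vertex $v_S^+$, and identify its two vertices in $V^-$ to a vertex $v_S^-$. All other edges are kept, even if they become parallel. A *block* is a component of $G[D]$ or of $G[D,C]$ that has at least one edge.

**Theorem 9** ([10, Theorem 12])**.** *For every simple bipartite graph $G$, the partition $\{D,A,C\}$ has the following properties.*

(i) *Every component of $G[D]$ and of $G[D,C]$ is a vertex, an edge or a square. The blocks are pairwise vertex-disjoint.*

(ii) *All edges incident to $D$, in particular those of $E[D,A]$, are admissible.*

(iii) *Let $G'$ arise from $G$ by shrinking all square blocks, and let $D'$ and $C'$ be the images of $D$ and $C$. For $z\in D'\cup C'$, put $b'_z=1$ if $z$ was created by shrinking or is an end of a single-edge block, and put $b'_z=2$ otherwise. Then:*

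- (a) *$b'(\Gamma(X)\cap D')>2|X|$ for every nonempty $X\subseteq A$, where $\Gamma$ is taken in $G'$;*
- (b) *$G'[C']$ has a $b'$-factor.*

(iv) *Every maximum square-free 2-matching $M$ consists of:*

- (a) *the edge of each single-edge block, and exactly three edges of each square block;*
- (b) *for each $v\in A$, two edges joining $v$ to different components of $G[D]$;*
- (c) *the set $M[C]$, which forms a $b'$-factor of $G'[C']$.*

(v) *Each of $D\cup C^+$ and $D\cup C^-$ minimizes both $f$ and $g$.*

The word "nonempty" in (iii)(a) is left implicit in [10]. Both sides of the inequality vanish for $X=\emptyset$.

*Proof.* Assertion (v) is Proposition 5 together with (2). Assertion (ii) is (1) together with its counterpart for $V^-$.

By Proposition 7(a), the components of $G[Z_1]$ that have an edge are exactly those of $G[D]$ together with those of $G[D^+,C^-]$. The same holds for $G[Z_2]$, $G[D]$ and $G[D^-,C^+]$. Since $G[D,C]$ is the disjoint union of $G[D^+,C^-]$ and $G[D^-,C^+]$, we obtain (i). Then (iv)(a) follows from (O2), and (iv)(b) follows from Proposition 7(b).

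For an optimal solution $M$, let $M'$ be the set of its edges that lie in no block. The blocks contain all of $E[D]\cup E[D,C]$, and by (iv)(b) all edges of $M$ at $A$ go to $D$. Hence
$$
M'=M[D,A]\cup M[C].
$$
Regard $M'$ as an edge set of $G'$. For $z\in D'\cup C'$, let $U_z$ be the set of the one or two vertices of $G$ that $z$ represents. By (iv)(a), the number of block edges of $M$ at $U_z$ is three if $z$ was created by shrinking, one if $z$ is an end of a single-edge block, and zero otherwise. In each case it equals $2|U_z|-b'_z$. Therefore
$$
b'_z-\deg_{M'}(z)=\sum_{u\in U_z}\bigl(2-\deg_M(u)\bigr)\ge0. \tag{3}
$$

For $z\in C'$, the sum in (3) is zero by Theorem 6. So $M[C]$ is a $b'$-factor of $G'[C']$. This proves (iii)(b) and completes (iv).

Finally, let $\emptyset\ne X\subseteq A$. By (iv)(b), $X$ has a neighbor $u\in D$. By Theorem 6, we may choose $M$ so that $u$ is deficient. The inequality in (3) is then strict at the image of $u$. The $2|X|$ edges of $M'$ at $X$ all end in $\Gamma(X)\cap D'$, so
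$$
2|X|\le\sum_{z\in\Gamma(X)\cap D'}\deg_{M'}(z)<b'(\Gamma(X)\cap D').
$$
This is (iii)(a). □
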